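\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\Capp}{\mathscr{C}_{\rm apply}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mB}{\mathsf{B}}
\newcommand{\mC}{\mathsf{C}}
\newcommand{\mE}{\mathsf{E}}
\newcommand{\mG}{\mathsf{G}}
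\newcommand{\mH}{\mathsf{H}}
\newcommand{\mK}{\mathsf{K}}
\newcommand{\mL}{\mathsf{L}}
\newcommand{\mM}{\mathsf{M}}
\newcommand{\mN}{\mathsf{N}}
\newcommand{\mR}{\mathsf{R}}
\newcommand{\mS}{\mathsf{S}}
\newcommand{\mT}{\mathsf{T}}
\newcommand{\mU}{\mathsf{U}}
\newcommand{\mV}{\mathsf{V}}
\newcommand{\mX}{\mathsf{X}}
\newcommand{\mY}{\mathsf{Y}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\ve}{\mathsf{e}}
\newcommand{\vg}{\mathsf{g}}
\newcommand{\vh}{\mathsf{h}}
\newcommand{\vr}{\mathsf{r}}
\newcommand{\vu}{\mathsf{u}}
\newcommand{\vv}{\mathsf{v}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Rel}{Rel}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\title{Matrix-vector products with precomputation:\\
displacement rank costs almost the same as rank}
\author{Claude}
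\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n\times n$ matrix of displacement rank $\alpha$ depends on
$\alpha(2n-\alpha)$ parameters, as does a matrix of rank $\alpha$. We ask whether,
once it is fixed, it can also be applied to a vector equally cheaply. We work over
an infinite field and count additions and scalar multiplications in linear
programs. The operators are the invertible Sylvester and Stein operators given by
block-diagonal companion matrices with pairwise coprime blocks; they cover the
Toeplitz, Hankel, Vandermonde, and Cauchy structures. For all $\alpha\le n$, we
show that the worst-case cost is
\[
2\alpha(2n-\alpha)+O(\sM(n)\log(n)),
\]
where $\sM$ is the cost of polynomial multiplication. The leading term is that of
matrices of rank $\alpha$, and the error bound does not depend on $\alpha$. The
program can be constructed in polynomial time. For any fixed $\varepsilon>0$, we
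also reach $(4+\varepsilon)\alpha n+O(\sM(n)\log(n))$ operations after a
precomputation of the same order as one classical product. For Toeplitz-like and
Hankel-like matrices, this second bound is $(4+\varepsilon)\alpha n+O(\sM(n))$.
\end{abstract}

\section{Introduction}

A structured matrix is often applied to a long sequence of vectors that become
known one at a time. This happens in iterative methods, and when a structured
inverse is stored in order to solve later systems. The usual algorithm writes a
matrix of displacement rank $\alpha$ as a sum of $\alpha$ terms, and spends a few
polynomial multiplications on each of them for every new vector. This paper
determines how much of that work is needed.

\head{Displacement operators.}
We use the framework of Bostan, Jeannerod, Mouilleron, and Schost~\cite{BJMS}. Over
a field $\F$, two matrices $\mM\in\F^{m\times m}$ and $\mN\in\F^{n\times n}$ define
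a Sylvester and a Stein operator on $\F^{m\times n}$:
\[
\nabla_{\mM,\mN}(\mA)=\mM\mA-\mA\mN,\qquad \Delta_{\mM,\mN}(\mA)=\mA-\mM\mA\mN .
\]
If $\cL$ is one of them, $\rank\cL(\mA)$ is the \emph{displacement rank} of
$\mA$~\cite{KKM}. A \emph{generator of length $\alpha$} is a pair $(\mG,\mH)$ of
matrices with $\alpha$ columns such that $\cL(\mA)=\mG\mH^t$.

Let $\vP=P_1,\dots,P_d$ be monic, nonconstant, pairwise coprime polynomials whose
degrees $m_i$ add up to $m$. Write $\mathbb{M}_\vP$ for the block-diagonal matrix
made of their companion matrices. Let $\vQ=Q_1,\dots,Q_e$ be a second such family,
of total degree $n$. The operators \emph{associated with $(\vP,\vQ)$} are the eight
operators $\nabla_{\mM,\mN}$ and $\Delta_{\mM,\mN}$ with
$\mM\in\{\mathbb{M}_\vP,\mathbb{M}_\vP^t\}$ and
$\mN\in\{\mathbb{M}_\vQ,\mathbb{M}_\vQ^t\}$. Linear polynomials give diagonal
matrices, and the single polynomial $x^m-\varphi$ gives the cyclic down-shift
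$\ZZ_{m,\varphi}$, so the four classical structures are included. Throughout,
$p=\max(m,n)$ and $1\le\alpha\le\min(m,n)$.

\head{Problem statement.}
A \emph{linear program} for $\mA\in\F^{m\times n}$ is a straight-line program that
computes $\mA\vv$ from $\vv$ by additions, subtractions, and multiplications by
constants of $\F$. The program and its constants may depend on $\mA$. Its
\emph{length} is its number of operations, and $\Lambda(\mA)$ denotes the smallest
possible length. We study
\[
\Capp(\cL,\alpha)=\max\{\Lambda(\mA):\ \rank\cL(\mA)\le\alpha\}.
\]
For invertible $\cL$, the matrices in question form a variety of dimension
\[
\delta(m,n,\alpha)=\alpha(m+n-\alpha).
\]
When $\cL$ is the identity, they are the matrices of rank at most $\alpha$. A rank
factorization whose left factor contains an identity block then gives a program of
length at most $2\delta(m,n,\alpha)-m$, that is, about one multiplication and one
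addition per parameter. Our question is: \emph{how much more does it cost when
$\cL$ is a displacement operator?}

\head{Cost measures.}
Let $\sM(n)\ge n$ bound the cost of multiplying polynomials of degree less than $n$
by a bilinear algorithm. We assume that $\sM(n)/n$ is nondecreasing and that
$\sM(2n)=O(\sM(n))$. With $\lg(n)=\log_2(\max(n,2))$, one can take
$\sM(n)=O(n\lg(n)\lg\lg(n))$ over any field~\cite{CK}, and $O(n\lg(n))$ over
$\mathbb{C}$. Following~\cite{BJMS}, we set
\[
\sC(\vP)=\sM(m)\Big(1+\sum_i\frac{m_i}{m}\log_2\frac{m}{m_i}\Big),\qquad
\sD(\vP)=\sum_i\sM(m_i)\lg(m_i),
\]
with two exceptions: $\sC(\vP)=\sM(m)$ if the $P_i$ are linear with roots in
geometric progression, and $\sD(\vP)=m$ if $\vP$ consists of $x^m-\varphi$ alone.
We put $\sC(\vP,\vQ)=\sC(\vP)+\sC(\vQ)$, and likewise for $\sD$. Thus
$\sC(\vP,\vQ)$ lies between $\sM(p)$ and $O(\sM(p)\lg(p))$, and is $O(\sM(p))$ for
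operators of Toeplitz or Hankel type.

\head{Background work.}
Products in time $O(\alpha\sM(p))$ by Toeplitz-like matrices follow from the
formulas of Kailath, Kung, and Morf~\cite{KKM}. Gohberg and
Olshevsky~\cite{GO1,GO2} studied products with preprocessing for the classical
structures. They lowered the number of transforms needed per product, but this
number remains proportional to $\alpha$; see also~\cite{Pan01}. Later work widened
the class of operators to Jordan matrices~\cite{OS}, to the class above, with cost
$O(\sD(\vP,\vQ)+\alpha\sC(\vP,\vQ))$~\cite{BJMS}, and to quasiseparable
matrices~\cite{DGPRR}. Each of these bounds for a single product is $\alpha$ times
at least the cost of a polynomial multiplication. Better bounds per vector are
known when many vectors are given together, through fast matrix
multiplication~\cite{BJMS}.

\head{Main results.}
Our first theorem says that the operator adds only a quasi-linear term to the cost,
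however large $\alpha$ is.

\begin{theorem}\label{theo:main}
Let $\cL$ be an invertible operator associated with $(\vP,\vQ)$. If $\F$ has more
than $20p^2$ elements, then
\[
\Capp(\cL,\alpha)\le 2\alpha(m+n-\alpha)+O\big(\sC(\vP,\vQ)+\sM(p)\lg(\alpha)\big).
\]
If $\F$ is infinite, then $\Capp(\cL,\alpha)\ge 2\alpha(m+n-\alpha)-m$.
\end{theorem}

The upper bound involves no genericity assumption on the matrix. Over an infinite
field, the two bounds differ by $O(\sM(p)\lg(p))$. Over $\mathbb{C}$, for instance,
\[
\Capp(\cL,\alpha)\sim 2\alpha(m+n-\alpha)
\qquad\text{whenever }\alpha/\lg(p)^2\to\infty .
\]
Given a suitable geometric progression in $\F$, the program is constructed
deterministically in $p^{O(1)}$ field operations. Our second theorem gives up the
exact leading term in exchange for a much cheaper construction.

\begin{theorem}\label{theo:fast}
Fix $\varepsilon>0$. Let $\cL$ be an invertible operator associated with
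$(\vP,\vQ)$, and suppose that an element of $\F$ of multiplicative order at least
$2p$ is known. From an $\cL$-generator of length $\alpha$ of $\mA$, one can
construct, using $O(\sD(\vP,\vQ)+\alpha\sC(\vP,\vQ))$ field operations, a linear
program for $\mA$ of length at most
\[
(2+\varepsilon)\,\alpha(m+n)+O(\sC(\vP,\vQ)).
\]
The implied constants depend on $\varepsilon$.
\end{theorem}

The cost of this construction is the bound of~\cite{BJMS} for one product. In
particular, once it has been preprocessed, a complex Toeplitz-like matrix of size
$n$ and displacement rank $O(\lg(n))$ is applied in time $O(n\lg(n))$, like a
Toeplitz matrix.

\head{Comparison with previous work.}
The closest earlier result is the matrix-matrix algorithm of~\cite[\S5]{BJMS}.
Although this is not stated there, one can run its recursion on a single column,
storing by their values the polynomial matrices that depend only on $\mA$. Over
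large fields this gives $O(\alpha p+\sC(\vP,\vQ)+\sM(p)\lg(\alpha))$ operations.
What Theorem~\ref{theo:main} adds is the exact leading term, for which we know of no
precedent. Theorem~\ref{theo:fast} removes the factor $\lg(\alpha)$, and its
leading term is within a factor $1+\varepsilon$ of optimal when $\alpha/p$ is small
enough. Its proof uses a matrix with Hankel blocks. In a similar spirit, Khichane
and Neiger~\cite{KN} report a reduction, due to Jeannerod, from Toeplitz-like
inversion to block Toeplitz inversion.

To obtain the leading term, we need a representation of $\mA$ in which almost no
constant is redundant or used twice. Polynomial matrices stored by their values
fail this test, and so does a generator, which has $\alpha^2$ entries too many. We
express the columns of the generator through resolvents applied to a chain of
subspaces, whose dimension doubles at each step. Two points need care: these
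subspaces must exist for degenerate generators too, and specifying them must take
only $O(p)$ constants per step. Both are settled by a selection result for Krylov
spaces (Proposition~\ref{prop:select}). Its proof borrows an argument of
Flanders~\cite{Flanders} and the entry-by-entry local search of
Geelen~\cite{Geelen}. The lower bound is the classical parameter count going back
to Motzkin and Belaga; see~\cite[Ch.~5 and~13]{BCS}.

Our lower bound concerns linear programs acting on one vector. We do not claim that
the lower-order terms are optimal, and we do not address numerical stability.

\head{An application.}
If $\mA$ is invertible, then $\mA^{-1}$ has the same displacement rank for the
operator obtained by exchanging $\mM$ and $\mN$~\cite[\S1]{BJMS}. Hence the upper
bounds above also hold for solving $\mA\mathsf{x}=\vb$ with $\mA$ fixed. For
example, let $P$ be monic of degree $m$, and let $R_1,\dots,R_\alpha$ and
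$n_1+\cdots+n_\alpha=m$ be such that every residue modulo $P$ has a unique
expression
\[
F=f_1R_1+\cdots+f_\alpha R_\alpha \bmod P,\qquad \deg(f_j)<n_j .
\]
The matrix with columns $x^iR_j\bmod P$ has displacement rank at most $\alpha$ for
$\nabla_{\mathbb{M}_P,\ZZ_{m,\psi}}$, and this operator is invertible for all but
at most $m$ values of $\psi$. Over a field as in Theorem~\ref{theo:fast}, and after
precomputation, the $f_j$ are thus obtained from $F$ in
$(4+\varepsilon)\alpha m+O(\sM(m))$ operations.

\head{Organization of the paper.}
Section~\ref{sec:prelim} collects basic tools and proves the lower bound.
Section~\ref{sec:select} contains the selection result, and
Section~\ref{sec:resolvent} uses it to build the chain of subspaces. The upper
bound of Theorem~\ref{theo:main} is proved in Section~\ref{sec:main}.
Theorem~\ref{theo:fast} is proved in Section~\ref{sec:fast}, which depends only on
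Section~\ref{sec:prelim}.

\section{Preliminaries}\label{sec:prelim}

We write $\im\mX$ for the column space of $\mX$, and $\cV^\perp$ for the orthogonal
of a subspace $\cV$ under the standard bilinear form. For subspaces
$\cG\subset\F^m$ and $\cH\subset\F^n$, the span of the matrices $\vg\vh^t$ with
$\vg\in\cG$ and $\vh\in\cH$ is denoted by $\cG\otimes\cH$. Note that
$\delta(m,n,\alpha)$ is nondecreasing in each argument as long as
$\alpha\le\min(m,n)$.

\subsection{Linear programs}\label{ssec:programs}

A matrix with $t$ nonzero entries has a program of length at most $2t$. For $\mA$
of size $m\times n$, we have
\[
\Lambda(\mA\mB)\le\Lambda(\mA)+\Lambda(\mB),\quad
\Lambda(\mA+\mA')\le\Lambda(\mA)+\Lambda(\mA')+m,\quad
\Lambda(\mA^t)\le\Lambda(\mA)+O(m+n).
\]
The last inequality is the transposition principle~\cite[Ch.~13]{BCS}. It matters
here that its loss is additive.

Our evaluation points will be distinct nonzero elements $z_i=cq^i$, $i=1,2,\dots$.
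A \emph{segment} is a set of consecutive points. The following matrices, when their
dimensions are at most $\ell$, have programs of length $O(\sM(\ell))$, which can be
constructed within the same cost:
\begin{itemize}
\item Toeplitz and Hankel matrices;
\item Vandermonde matrices on a segment, their transposes and, in the square case,
  their inverses~\cite{BS};
\item Cauchy matrices $[1/(w-z)]_{w\in W,z\in Z}$ for disjoint segments $W$ and
  $Z$. Indeed, these are row-scaled Toeplitz matrices, since
  $1/(z_i-z_j)=z_i^{-1}/(1-q^{j-i})$.
\end{itemize}

\subsection{Reduction to one operator}\label{ssec:reduction}

From now on,
\[
\mM=\ZZ_{m,0},\qquad \mN=\ZZ_{n,1},\qquad \nabla(\mA)=\mM\mA-\mA\mN^t .
\]
The operator $\nabla$ is invertible. Given a $\nabla$-generator of length $r$, the
classical algorithm applies $\mA$ or $\mA^t$ by a linear program of length
$O(r\sM(p))$, with the same cost for its construction. The next lemma summarizes
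the transformations of~\cite[\S4]{BJMS}, which follow a method of
Pan~\cite{Pan90}.

\begin{lemma}[\cite{BJMS}]\label{lemma:reduce}
Let $\cL$ be an invertible operator associated with $(\vP,\vQ)$. There are
invertible matrices $\mL$ and $\mR$, whose inverses have programs of length
$O(\sC(\vP,\vQ))$, such that $\rank\nabla(\mL\mA\mR)\le\rank\cL(\mA)+2$ for all
$\mA$. From an $\cL$-generator of length $\alpha$ of $\mA$, one obtains these
programs and a $\nabla$-generator of length $\alpha+2$ of $\mL\mA\mR$ in
$O(\sD(\vP,\vQ)+\alpha\sC(\vP,\vQ))$ operations.
\end{lemma}

Raising $\alpha$ by $2$ increases our leading terms by $O(p)$. It therefore suffices
to prove the upper bounds for $\nabla$, with $\sM(p)$ in place of $\sC(\vP,\vQ)$.

\subsection{Cauchy-like matrices with repeated nodes}

When a Cauchy-like matrix has few distinct nodes, the polynomial arithmetic in the
classical algorithm becomes cheap. Both of our constructions move a large part of
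$\mA$ into such a matrix.

\begin{lemma}\label{lemma:cauchy}
Let $W$ and $Z$ be disjoint segments of at most $\ell$ points. Let
$\mY=[y_{ij}]\in\F^{\mu\times\nu}$ have rank $\rho$, and let
\[
\mK=\Big[\frac{y_{ij}}{w(i)-z(j)}\Big]\qquad\text{with }w(i)\in W,\ z(j)\in Z .
\]
A factorization $\mY=\mU\mV^t$ with $r$ columns yields a program for $\mK$ of length
at most $2r(\mu+\nu)+O(r\sM(\ell))$. Moreover,
$\Lambda(\mK)\le2\delta(\mu,\nu,\rho)+O(\rho\sM(\ell))$.
\end{lemma}

\begin{proof}
On input $\mathsf{x}$, compute successively, for $k\le r$, $z\in Z$, $w\in W$, and
$i\le\mu$,
\[
\sigma_{k,z}=\sum_{j:\,z(j)=z}\mV_{jk}x_j,\qquad
\tau_{k,w}=\sum_{z\in Z}\frac{\sigma_{k,z}}{w-z},\qquad
(\mK\mathsf{x})_i=\sum_{k\le r}\mU_{ik}\tau_{k,w(i)} .
\]
The three stages cost at most $2r\nu$, $O(r\sM(\ell))$, and $2r\mu$. For the second
claim, take $r=\rho$ and $\mU$ in reduced column echelon form. Then $\rho$ rows of
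$\mU$ are unit vectors, and they cost nothing in the last stage.
\end{proof}

\subsection{The lower bound}

\begin{proposition}\label{prop:lower}
If $\F$ is infinite and $\cL$ is any invertible linear operator on
$\F^{m\times n}$, then $\Capp(\cL,\alpha)\ge2\delta-m$, where
$\delta=\delta(m,n,\alpha)$.
\end{proposition}

\begin{proof}
Since $\F$ is infinite, the matrices $\cL^{-1}(\mG\mH^t)$, with $\mG$ and $\mH$ over
$\F$, are Zariski dense in an irreducible variety of dimension $\delta$. We need
only consider programs of length at most $2mn$, and there are finitely many of
these up to the values of their constants. The matrices computed by those with
fewer than $\delta$ multiplications thus lie in finitely many varieties of
dimension less than $\delta$.

Now take a program with $t$ additions and subtractions. By induction on the program,
there are linear forms $u_1,\dots,u_t$ with two properties. Each $u_i$ equals
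$u'+c_iu''$, where $c_i\in\F$ and $u',u''$ are inputs or earlier forms; and each
computed value is a scalar multiple of an input or of some $u_i$. The matrix is
therefore in the image of one of finitely many polynomial maps in $t+m$ variables,
namely the $c_i$ and one scalar per output. For $t<\delta-m$, these images have
dimension less than $\delta$.

By irreducibility, some $\cL^{-1}(\mG\mH^t)$ avoids all these sets. Its shortest
program has at least $\delta$ multiplications and $\delta-m$ additions or
subtractions.
\end{proof}

\section{Selecting generators of a Krylov space}\label{sec:select}

In this section and the next two, $|\F|>20p^2$. Let $\bar p$ be the smallest power
of two with $\bar p\ge p$, and for each power of two $k\le\bar p$ put
\[
\ell_k=10\,\bar p/k .
\]
For a subspace $\cH\subset\F^n$, let
$\cK_\ell(\cH)=\cH+\mN\cH+\cdots+\mN^{\ell-1}\cH$. We say that a subspace
$\cV\subset\cH$ is \emph{$\ell$-dense} in $\cH$ if $\cK_\ell(\cV)=\cK_\ell(\cH)$.
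This relation is transitive. It persists when $\ell$ increases, because
$\cK_{\ell+1}=\cK_\ell+\mN\cK_\ell$. For subspaces of $\F^m$, the same definitions
are used with $\mM$ in place of $\mN$. All statements in
Sections~\ref{sec:select} and~\ref{sec:resolvent} remain valid, with the same
proofs, when $(m,\mM)$ and $(n,\mN)$ are exchanged.

\begin{proposition}\label{prop:select}
Let $\mG\in\F^{m\times a}$ and $\mH\in\F^{n\times a}$ with $a\le p$, and let $k,s$
be powers of two with $2\le k\le s\le a-k$. There is a matrix
$\mC\in\F^{a\times k}$ of rank $k$, with at most $4p$ nonzero entries, such that
\begin{itemize}
\item[\rm(i)] $\im(\mH\mC)$ is $\ell_{2k}$-dense in $\im\mH$;
\item[\rm(ii)] $\mG\ker(\mC^t)$ is $\ell_s$-dense in $\im\mG$.
\end{itemize}
\end{proposition}

Thus $k$ sparse combinations of the columns of $\mH$ generate its whole Krylov space
in degree $O(p/k)$. By (ii), splitting the corresponding $k$ terms off $\mG\mH^t$
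does not shrink the Krylov space of $\mG$ in degree $O(p/s)$.

The proof uses two lemmas. Let $\F[x]_D$ be the space of polynomials of degree less
than $D$. For $\mH=[\vh_1|\cdots|\vh_a]$, define
\[
\kappa_\mH:\ \F[x]^a\to\F^n,\quad \vr\mapsto\sum_j r_j(\mN)\vh_j,
\qquad \Rel_D(\mH)=\F[x]_D^a\cap\ker\kappa_\mH .
\]
Then $\kappa_\mH(\F[x]_D^a)=\cK_D(\im\mH)$. The same notation applies to $\mG$, with
$\mM$ in place of $\mN$.

\begin{lemma}\label{lemma:relations}
Let $a\ge2$ and $D>n/(a-1)$. Let $V\subset\F[x]_D$ be spanned by all the entries of
all the elements of $\Rel_D(\mH)$. Then $V+xV+\cdots+x^DV=\F[x]_{2D}$.
\end{lemma}

\begin{proof}
The companion matrix $\mN$ makes $\F^n$ a cyclic $\F[x]$-module. The quotient
$T=\F[x]^a/\ker\kappa_\mH$ embeds in it, so $T$ is cyclic and $\dim T\le n$. Take a
reduced basis of $\ker\kappa_\mH$. Its degrees $d_1\le\cdots\le d_a$ add up to the
degree of its determinant~\cite[\S6.3]{Kailath}, which is $\dim T$. Hence
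$d_2\le n/(a-1)<D$, and the first two basis vectors belong to $\Rel_D(\mH)$.

Suppose that an irreducible polynomial $\pi$ divides all the entries of these two
vectors. Then the basis has rank at most $a-2$ modulo $\pi$, so $T/\pi T$ has
dimension at least $2$ over $\F[x]/(\pi)$. This is impossible for a cyclic module.
Thus $V$ contains polynomials $f_1,\dots,f_t$ with greatest common divisor $1$.
Multiplying the first basis vector by $x^{D-1-d_1}$ shows that $V$ also contains
some $f$ of degree exactly $D-1$.

Write any $u\in\F[x]_{2D}$ as $\sum c_if_i$ and reduce the $c_i$ modulo $f$. We get
$u=cf+\sum c_if_i$ with $\deg(c_i)<D-1$. Then $\deg(cf)\le2D-1$, so
$\deg(c)\le D$.
\end{proof}

The second lemma is the observation on which~\cite{Flanders} rests.

\begin{lemma}\label{lemma:flanders}
Let $\Phi$ and $\Psi$ be linear maps between the same finite-dimensional spaces,
with $\rank\Phi=\rho$. If $\Psi(\ker\Phi)\not\subset\im\Phi$, then
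$\rank(\Phi+t\Psi)>\rho$ for all but at most $\rho$ nonzero values of $t$.
\end{lemma}

\begin{proof}
Choose $\vu_0\in\ker\Phi$ and $\vu_1,\dots,\vu_\rho$ such that
$\Psi\vu_0,\Phi\vu_1,\dots,\Phi\vu_\rho$ are independent. Some maximal minor of
$\Psi\vu_0,(\Phi+t\Psi)\vu_1,\dots,(\Phi+t\Psi)\vu_\rho$ is then a nonzero
polynomial in $t$ of degree at most $\rho$. For $t\ne0$, these $\rho+1$ vectors lie
in $\im(\Phi+t\Psi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:select}]
Let $D=\lfloor n/(k-1)\rfloor+1$ and $D'=\lfloor m/(s-1)\rfloor+1$. Since
$2k\le\bar p$, we have $2D\le4\bar p/k+2\le\ell_{2k}$. Similarly
$2D'\le4\bar p/s+2\le\ell_s$. To $\mC\in\F^{a\times k}$ we attach the maps
\[
\phi_\mC:\F[x]_D^k\to\F^n,\quad \vr\mapsto\kappa_{\mH\mC}(\vr),
\qquad
\psi_\mC:\Rel_{D'}(\mG)\to\F[x]_{D'}^k,\quad \vr\mapsto\mC^t\vr .
\]
Their direct sum $\Phi_\mC$ depends linearly on $\mC$, and its rank is at most
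$n+kD'\le n+2m+k\le4p$.

Let $\mE_{ji}$ be the $a\times k$ matrix with a single $1$, in position $(j,i)$.
Start from $\mC=0$. As long as
$\Phi_{\mE_{ji}}(\ker\Phi_\mC)\not\subset\im\Phi_\mC$ for some $(j,i)$, replace
$\mC$ by a matrix $\mC+t\mE_{ji}$ for which $\Phi$ has larger rank. By
Lemma~\ref{lemma:flanders}, any list of $4p+1$ nonzero elements contains a suitable
$t$. The process stops after at most $4p$ steps, so the final $\mC$ has at most $4p$
nonzero entries. It satisfies, for all $i$ and $j$,
\begin{equation}\label{eq:local}
\phi_{\mE_{ji}}(\ker\phi_\mC)\subset\im\phi_\mC,
\qquad
\psi_{\mE_{ji}}(\ker\psi_\mC)\subset\im\psi_\mC .
\end{equation}

The first inclusion says that $r_i(\mN)\vh_j\in\cK_D(\im(\mH\mC))$ for all
$\vr\in\Rel_D(\mH\mC)$. Applying Lemma~\ref{lemma:relations} to $\mH\mC$, we deduce
that $u(\mN)\vh_j\in\cK_{2D}(\im(\mH\mC))$ for all $u\in\F[x]_{2D}$ and all $j$.
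This proves (i).

Next, let the columns of $\mY$ form a basis of $\ker\mC^t$; there are at least
$a-k\ge s$ of them. We have $\ker\psi_\mC=\mY\Rel_{D'}(\mG\mY)$. Since $\mY$ has a
left inverse, the entries of the elements of $\ker\psi_\mC$ and those of
$\Rel_{D'}(\mG\mY)$ span the same space $V$. The second inclusion
in~\eqref{eq:local} says that $f\ve_i\in\mC^t\Rel_{D'}(\mG)$ for every $f\in V$ and
every unit vector $\ve_i\in\F^k$. Lemma~\ref{lemma:relations}, applied to $\mG\mY$,
now gives
\[
\mC^t\Rel_{2D'}(\mG)=\F[x]_{2D'}^k .
\]
In particular, $\mC$ has rank $k$. Finally, for $\vu\in\F[x]_{2D'}^a$, choose
$\vr\in\Rel_{2D'}(\mG)$ with $\mC^t\vr=\mC^t\vu$. The coefficient vectors of
$\vu-\vr$ lie in $\ker\mC^t$, so $\kappa_\mG(\vu)=\kappa_\mG(\vu-\vr)$ belongs to
$\cK_{2D'}(\mG\ker\mC^t)$. This proves (ii).
\end{proof}

\section{Evaluating resolvents}\label{sec:resolvent}

Fix distinct nonzero points $z_i=cq^i$, $1\le i\le10\bar p$, with $z_i^n\ne1$. They
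exist: $\F$ has an element $q$ of order at least $10\bar p$, and at most
$10\bar pn<20p^2$ nonzero values of $c$ are excluded. No $z_i$ is an eigenvalue of
$\mM$ or $\mN$. For powers of two $k\ge2$, define the segments
\[
W_k=\{z_1,\dots,z_{2\ell_k}\},\qquad Z_k=W_k\setminus W_{2k},
\qquad\text{so that}\quad |Z_k|=|W_{2k}|=\ell_k .
\]
For a segment $Z$ and a subspace $\cH\subset\F^n$, let
\[
\cR_Z(\cH)=\cH+\sum_{z\in Z}(\mN-z)^{-1}\cH ,
\]
and similarly in $\F^m$ with $\mM$. By partial fractions, $\cR_Z(\cH)$ is the image
of $\cK_{|Z|+1}(\cH)$ under $\prod_{z\in Z}(\mN-z)^{-1}$. Therefore
\begin{equation}\label{eq:dense}
\cV\text{ is $|Z|$-dense in }\cH\quad\Longrightarrow\quad
\cH\subset\cR_Z(\cH)=\cR_Z(\cV).
\end{equation}

\begin{proposition}\label{prop:chain}
Let $s\ge2$ be a power of two, let $\mX\in\F^{m\times n}$ have rank $a\ge2s$, and
put $\cH=\im\mX^t$. There are subspaces
$\cH_2\subset\cH_4\subset\cdots\subset\cH_s\subset\cH$ with $\dim\cH_k=k$, and a
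matrix $\mB$ with $n$ rows and $O(p\lg(s))$ columns, such that for
$k=2,4,\dots,s$:
\begin{itemize}
\item[\rm(a)] $\cH_k$ is $\ell_k$-dense in $\cH$;
\item[\rm(b)] $\mX\cH_k^\perp$ is $\ell_s$-dense in $\im\mX$;
\item[\rm(c)] for every $w\in W_k$, the columns of $\mB$ include a basis of
  $(\mN-w)^{-1}\cH_k$.
\end{itemize}
Moreover, $\Lambda(\mB^t)\le2s(n-a)+O(\sM(p)\lg(s))$.
\end{proposition}

The bases in (c) are not prescribed, and they vary with $w$. This freedom is what
allows the program to use each of its constants only once.

\begin{proof}
We construct the subspaces in increasing order. Each time a column $\vb$ is added to
$\mB$, the program is extended so as to compute $\vb^t\vv$ from its input $\vv$.

\smallskip\noindent\emph{Step 1: the subspace $\cH_2$.}
Write $\mX=\mG\mH^t$ with $a$ columns, apply Proposition~\ref{prop:select} with
$k=2$, and let $\cH_2=\im(\mH\mC)$. As $\mH^t$ is surjective,
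$\mX\cH_2^\perp=\mG\ker\mC^t$, so (a) and (b) hold. For both columns $\vh$ of
$\mH\mC$ and all $w\in W_2$, we put $(\mN-w)^{-1}\vh$ into $\mB$. For a shift matrix
$\mN=\ZZ_{n,\varphi}$ we have $\mN^n=\varphi$, whence
\[
\big((\mN-w)^{-1}\vh\big)^t\vv=\frac1{\varphi-w^n}\sum_{i<n}w^{n-1-i}\,(\mN^i\vh)^t\vv .
\]
These values are obtained by a Toeplitz product, a Vandermonde product, and a
scaling, in $O(\sM(p))$ operations.

\smallskip\noindent\emph{Step 2: from $\cH_k$ to $\cH_{2k}$, for $2k\le s$.}
By (c), there are columns $\vb_1,\dots,\vb_\nu$ of $\mB$, with
\[
\vb_j\in(\mN-z(j))^{-1}\cH_k,\qquad z(j)\in Z_k,
\]
whose classes form a basis of $\cR_{Z_k}(\cH_k)/\cH_k$. Thus $\nu\le n-k$. By (a)
and~\eqref{eq:dense},
\[
\cH_k\subset\cH\subset\cH_k\oplus\operatorname{span}(\vb_1,\dots,\vb_\nu).
\]
Hence $\cH\cap\operatorname{span}(\vb_1,\dots,\vb_\nu)$ is a complement of $\cH_k$
in $\cH$. Take a basis of it of the form $\mH'=[\vb_1|\cdots|\vb_\nu]\,\mE$, with
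$\mE\in\F^{\nu\times(a-k)}$ in reduced column echelon form. The matrix $\mE$
consists of the $a-k$ rows of an identity matrix and of at most $n-a$ other rows.

There is a unique $\mG'$ with $\mX-\mG'\mH'^t\in\F^m\otimes\cH_k$. Since $\mH'^t$
maps $\cH_k^\perp$ onto $\F^{a-k}$, we have $\im\mG'=\mX\cH_k^\perp$.
Proposition~\ref{prop:select} applies to $(\mG',\mH')$, because $a-2k\ge s$. Let
$\mC$ be the matrix it provides, and set
\[
\cH_{2k}=\cH_k\oplus\im(\mH'\mC).
\]
Then (i) gives (a) for $\cH_{2k}$. As $\mX\cH_{2k}^\perp=\mG'\ker\mC^t$, (ii) and
transitivity give (b). Furthermore, $\mE\mC$ has at most $k(n-a)+4p$ nonzero
entries.

\smallskip\noindent\emph{Step 3: the new columns of $\mB$.}
Let $\vh=\sum_j\gamma_j\vb_j$ be one of the $k$ columns of $\mH'\mC$, so that
$(\gamma_j)$ is a column of $\mE\mC$. For $w\in W_{2k}$, we put into $\mB$ the
vector
\[
\vb_{\vh,w}=\sum_j\frac{\gamma_j}{z(j)-w}\,\vb_j .
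\]
Since $(\mN-w)\vb_j\equiv(z(j)-w)\vb_j$ modulo $\cH_k$, we have
$(\mN-w)\vb_{\vh,w}\equiv\vh$ modulo $\cH_k$. As $w\in W_k$, a basis of
$(\mN-w)^{-1}\cH_k$ is already in $\mB$. The $k$ vectors $\vb_{\vh,w}$ extend it to
a basis of $(\mN-w)^{-1}\cH_{2k}$, which proves (c).

The values $\vb_j^t\vv$ are known. For each $\vh$, we form the sums
$\sum_{j:\,z(j)=z}\gamma_j\vb_j^t\vv$ for $z\in Z_k$, and multiply them by the
Cauchy matrix $[1/(z-w)]_{w\in W_{2k},z\in Z_k}$. This yields all
$\vb_{\vh,w}^t\vv$. The cost for the $k$ vectors $\vh$ together is at most
\[
2\big(k(n-a)+4p\big)+O(k\sM(\ell_k))=2k(n-a)+O(\sM(p)),
\]
and $k\ell_k=10\bar p$ columns have been added. Summing over $k=2,4,\dots,s/2$
completes the proof.
\end{proof}

\section{A program with the optimal leading term}\label{sec:main}

In view of Lemma~\ref{lemma:reduce} and Proposition~\ref{prop:lower}, the next
statement completes the proof of Theorem~\ref{theo:main}.

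\begin{theorem}\label{theo:hankel}
Suppose that $|\F|>20p^2$. If $\mA\in\F^{m\times n}$ and
$\rank\nabla(\mA)=\alpha$, then
\[
\Lambda(\mA)\le2\alpha(m+n-\alpha)+O(\sM(p)\lg(\alpha)).
\]
\end{theorem}

For $\alpha<6$ the classical algorithm suffices. Otherwise, let $s\ge2$ be the
power of two with $\alpha/6<s\le\alpha/3$. We will obtain a decomposition
\begin{equation}\label{eq:decomp}
\mA=\mB'\,(\mK+\mS)\,\mB^t+\mA_0 ,
\end{equation}
where $\mB$ and $\mB'$ come from Proposition~\ref{prop:chain}, $\mK$ is a matrix as
in Lemma~\ref{lemma:cauchy} padded with zeros, $\mS$ is sparse, and $\mA_0$ has
displacement rank at most $4$. The only property of $\nabla$ needed for this,
besides invertibility, is the following. If $\vb'=(\mM-w)^{-1}\vg$ and
$\vb=(\mN-z)^{-1}\vh$, then $\mM\vb'=w\vb'+\vg$ and $\mN\vb=z\vb+\vh$, so
\begin{equation}\label{eq:basic}
\nabla(\vb'\vb^t)=(w-z)\,\vb'\vb^t+\vg\vb^t-\vb'\vh^t .
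\end{equation}

\paragraph{Step 1: two compatible chains.}
Let $\mX=\nabla(\mA)$, $\cG=\im\mX$, and $\cH=\im\mX^t$.
Proposition~\ref{prop:chain}, applied to $\mX$, gives subspaces $\cH_k$ and a matrix
$\mB$. By completing a basis of $\cH_s$ to a basis of $\cH$, we write $\mX$ as the
sum of an element of $\cG\otimes\cH_s$ and of a matrix $\mX'\in\cG\otimes\cH$ of
rank $\alpha-s$, with $\im\mX'=\mX\cH_s^\perp$.

Since $\alpha-s\ge2s$, we can apply the proposition to $\mX'^t$, with the two sides
exchanged. It gives subspaces $\cG_k\subset\im\mX'$, and a matrix $\mB'$ whose
columns include a basis of $(\mM-w)^{-1}\cG_k$ for each $w\in W_k$. Now $\cG_k$ is
$\ell_k$-dense in $\im\mX'$, which is $\ell_s$-dense in $\cG$ by (b). As
$\ell_s\le\ell_k$, we conclude that
\begin{equation}\label{eq:both}
\cG_k\text{ is $\ell_k$-dense in }\cG
\quad\text{and}\quad
\cH_k\text{ is $\ell_k$-dense in }\cH,\qquad k=2,4,\dots,s .
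\end{equation}
With the transposition principle, the cost bounds read
\begin{equation}\label{eq:costB}
\Lambda(\mB^t)+\Lambda(\mB')\le2s(n-\alpha)+2s(m-\alpha+s)+O(\sM(p)\lg(s)).
\end{equation}
Finally, by completing a basis of $\cG_s$ to a basis of $\im\mX'$, we split $s$ more
terms off $\mX'$. This gives
\begin{equation}\label{eq:middle}
\mX\equiv\mG''\mH''^t\pmod{\cG\otimes\cH_s+\cG_s\otimes\cH},
\end{equation}
where $\mG''$ and $\mH''$ have $\alpha-2s$ columns, lying in $\cG$ and $\cH$
respectively.

\paragraph{Step 2: the matrix $\mK$.}
Recall that $W_s$ is the disjoint union of $W_{2s}$ and $Z_s$, both of size
$\ell_s$. Choose columns $\vb'_1,\dots,\vb'_\mu$ of $\mB'$ and
$\vb_1,\dots,\vb_\nu$ of $\mB$, with
\[
\vb'_i\in(\mM-w(i))^{-1}\cG_s,\quad w(i)\in W_{2s},
\qquad
\vb_j\in(\mN-z(j))^{-1}\cH_s,\quad z(j)\in Z_s,
\]
whose classes form bases of $\cR_{W_{2s}}(\cG_s)/\cG_s$ and
$\cR_{Z_s}(\cH_s)/\cH_s$. Then $\mu\le m-s$ and $\nu\le n-s$.

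By~\eqref{eq:both} and~\eqref{eq:dense}, subtracting elements of $\cG_s$ from the
columns of $\mG''$ turns them into combinations of the $\vb'_i$. The same holds for
$\mH''$, $\cH_s$, and the $\vb_j$. These changes preserve~\eqref{eq:middle}, so
\[
\mX\equiv\sum_{i,j}y_{ij}\,\vb'_i\vb_j^t\pmod{\cG\otimes\cH_s+\cG_s\otimes\cH}
\]
for a matrix $[y_{ij}]$ of rank at most $\alpha-2s$. Let $\mK$ be the matrix
$[y_{ij}/(w(i)-z(j))]$, padded with zero rows and columns so that
\[
\mB'\mK\mB^t=\sum_{i,j}\frac{y_{ij}}{w(i)-z(j)}\,\vb'_i\vb_j^t .
\]
Since $\alpha<6s$, we have $\alpha\sM(\ell_s)=O(\sM(p))$. Hence
Lemma~\ref{lemma:cauchy} gives
\begin{equation}\label{eq:costK}
\begin{split}
\Lambda(\mK)&\le2\delta(m-s,n-s,\alpha-2s)+O(\sM(p))\\
&=2(\alpha-2s)(m+n-\alpha)+O(\sM(p)).
\end{split}
\end{equation}
To describe what remains of $\mA$, define
\[
\cU_k=\cR_{W_k}(\cG)\otimes\cH_k+\cG_k\otimes\cR_{W_k}(\cH),\qquad k=2,4,\dots,s .
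\]
The space $\cU_s$ contains $\cG\otimes\cH_s+\cG_s\otimes\cH$. It also contains the
last two terms of~\eqref{eq:basic} for each pair $(\vb'_i,\vb_j)$. Therefore
\begin{equation}\label{eq:remainder}
\nabla(\mA-\mB'\mK\mB^t)\in\cU_s .
\end{equation}

\paragraph{Step 3: the matrices $\mS$ and $\mA_0$.}
We now use~\eqref{eq:basic} with $w=z$. Consider the space
\[
\cS=\sum_{k=2,4,\dots,s}\ \sum_{w\in W_k}(\mM-w)^{-1}\cG_k\otimes(\mN-w)^{-1}\cH_k .
\]
(For diagonal $\mM$ and $\mN$, such sums are the tangential Loewner matrices of
realization theory~\cite{MA}.)

\begin{lemma}\label{lemma:descent}
We have $\cU_s\subset\cU_2+\nabla(\cS)$.
\end{lemma}

\begin{proof}
It suffices to show that $\cU_k\subset\cU_{k/2}+\nabla(\cS)$ for $4\le k\le s$.
Since $|W_k|=\ell_{k/2}$, \eqref{eq:both} and~\eqref{eq:dense} give
$\cR_{W_k}(\cG)=\cR_{W_k}(\cG_{k/2})$. The first summand of $\cU_k$ is thus spanned
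by the matrices
\[
\vg\vh^t\quad\text{and}\quad\big((\mM-w)^{-1}\vg\big)\vh^t,
\qquad \vg\in\cG_{k/2},\ \vh\in\cH_k,\ w\in W_k .
\]
Those of the first kind lie in $\cU_{k/2}$. By~\eqref{eq:basic} with $z=w$, one of
the second kind is congruent modulo $\nabla(\cS)$ to
$\vg\big((\mN-w)^{-1}\vh\big)^t$. This matrix lies in $\cU_{k/2}$, because
$W_k\subset W_{k/2}$. The second summand of $\cU_k$ is treated symmetrically.
\end{proof}

Following this descent term by term would produce too many constants. The next
lemma removes the excess.

\begin{lemma}\label{lemma:sparse}
Every element of $\cS$ equals $\mB'\mS\mB^t$ for some $\mS$ with at most
$s(m+n-s)$ nonzero entries.
\end{lemma}

\begin{proof}
By~\eqref{eq:basic}, $\nabla(\cS)\subset\cG_s\otimes\F^n+\F^m\otimes\cH_s$, a space
of dimension $s(m+n-s)$. As $\nabla$ is injective, $\dim\cS\le s(m+n-s)$. By
property (c) of $\mB$ and $\mB'$, the space $\cS$ has a spanning family of matrices
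$\vb'\vb^t$, with $\vb'$ a column of $\mB'$ and $\vb$ a column of $\mB$. It remains
to extract a basis from this family.
\end{proof}

By~\eqref{eq:remainder} and these two lemmas, we obtain~\eqref{eq:decomp} with
$\nabla(\mA_0)\in\cU_2$. The matrices in $\cU_2$ have rank at most $4$, so
\begin{equation}\label{eq:costS}
\Lambda(\mS)\le2s(m+n-s),\qquad \Lambda(\mA_0)=O(\sM(p)).
\end{equation}

\paragraph{Step 4: adding up the costs.}
The two sums in~\eqref{eq:decomp} take $O(p\lg(s))$ additions. The leading terms
in~\eqref{eq:costB}, \eqref{eq:costK}, and~\eqref{eq:costS} add up to twice
\[
s(n-\alpha)+s(m-\alpha+s)+(\alpha-2s)(m+n-\alpha)+s(m+n-s)=\alpha(m+n-\alpha),
\]
and all other terms are $O(\sM(p)\lg(\alpha))$. This proves
Theorem~\ref{theo:hankel}. \qed

\medskip
\emph{Remark.} The construction consists of $O(\lg(\alpha))$ local searches of at
most $4p$ steps each, and of linear algebra in dimension $p^{O(1)}$. The points
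$z_i$ can serve as the trial values of $t$. Given these points, the construction is
therefore deterministic and takes $p^{O(1)}$ field operations.

\section{A program with fast precomputation}\label{sec:fast}

In this section we only need $2p$ distinct nonzero points $z_i=q^i$.
Theorem~\ref{theo:fast} will follow from a trade-off.

\begin{proposition}\label{prop:tradeoff}
Let $1\le s\le\alpha\le\min(m,n)$, and let $(\mG,\mH)$ be a $\nabla$-generator of
length $\alpha+2$ of $\mA$. Using $O(\alpha\sM(p)+s\alpha p)$ field operations, one
can construct a program for $\mA$ of length at most
\[
2\alpha(m+n)+c_0\big(sp+\alpha\sM(p)/s\big),
\]
where $c_0$ is a constant.
\end{proposition}

\begin{proof}
Let $\ell=\lceil p/s\rceil$, so that $s\sM(\ell)=O(\sM(p))$. We cut $\mA$ into at
most $s\times s$ blocks of size $\ell\times\ell$, the last ones being possibly
smaller. We will write $\mA=\widehat\mA+\mT$, where $\widehat\mA$ is handled by
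Lemma~\ref{lemma:cauchy} and $\mT$ has Hankel blocks.

Index rows and columns from $0$, and put $(\partial\mA)_{ij}=a_{i+1,j}-a_{i,j+1}$
for $i<m-1$ and $j<n-1$. Then
\[
(\partial\mA)_{ij}=-\nabla(\mA)_{i+1,j+1}=(\bar\mG\bar\mH^t)_{ij},
\]
where $\bar\mG$ and $\bar\mH$ are $-\mG$ and $\mH$ without their first rows. We pad
them with zeros to $\ell\lceil m/\ell\rceil$ and $\ell\lceil n/\ell\rceil$ rows.

\smallskip\noindent\emph{Step 1: the matrix $\widehat\mA$.}
Take disjoint segments $W$ and $Z$ of $\ell$ points. Let $\mV_W$ be block diagonal
with $\lceil m/\ell\rceil$ blocks equal to $[w^i]_{i<\ell,\,w\in W}$. Define $\mV_Z$
in the same way, with $\lceil n/\ell\rceil$ blocks. Put
\[
\mY=(\mV_W^{-1}\bar\mG)(\mV_Z^{-1}\bar\mH)^t .
\]
Within each block of $\mY$, the rows are indexed by $W$ and the columns by $Z$. Let
$\mK$ be the corresponding matrix of Lemma~\ref{lemma:cauchy}, and let
$\widehat\mA$ be the leading $m\times n$ submatrix of $\mV_W\mK\mV_Z^t$. The two
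factors of $\mY$ are computed in $O(\alpha\sM(p))$ operations. By the lemma, they
give programs for $\widehat\mA$ and $\widehat\mA^t$ of length at most
\[
2(\alpha+2)(m+n+2\ell)+O(\alpha\sM(\ell)+\sM(p))=2\alpha(m+n)+O(\alpha\sM(p)/s).
\]

\smallskip\noindent\emph{Step 2: the matrix $\mT=\mA-\widehat\mA$.}
Within a block, and with local indices, $\widehat a_{ij}=\sum_{w,z}w^iz^jy_{wz}/(w-z)$.
For $i,j<\ell-1$, it follows that
$\widehat a_{i+1,j}-\widehat a_{i,j+1}=\sum_{w,z}w^iz^jy_{wz}$, which is the
corresponding entry of $\bar\mG\bar\mH^t$. Hence $\partial\mT$ vanishes outside the
rows and columns whose index is $-1$ modulo $\ell$. In particular, every block of
$\mT$ is a Hankel matrix.

Extend the smaller blocks to Hankel matrices of size $\ell\times\ell$. Any such
matrix can be written $\mU\diag(\mathsf{c})\,\mU^t$ with
$\mU=[z_t^i]_{i<\ell,\,1\le t<2\ell}$, where $\mathsf{c}$ solves a transposed
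Vandermonde system of size $2\ell-1$. Thus $\mT$ is applied by means of at most $2s$
products by $\mU$ or $\mU^t$, and one product by a matrix with at most $2s^2\ell$
nonzero entries. This takes $O(\sM(p)+sp)$ operations, and the bound on the length
follows.

\smallskip\noindent\emph{Step 3: computing the blocks of $\mT$.}
The first row and last column of $\mA$ cost $O(\alpha\sM(p))$. To deduce those of
$\mT$, and the nonzero rows and columns of $\partial\mT$, we need $O(s)$ rows and
columns of $\widehat\mA$ and of $\bar\mG\bar\mH^t$. By Step 1, each costs
$O(\alpha p+\alpha\sM(p)/s)$. Every antidiagonal of $\mT$ starts in the first row or
last column, and along it the recurrence $t_{i+1,j}=t_{i,j+1}+(\partial\mT)_{ij}$
has $O(s)$ nontrivial steps. So $O(sp)$ additions give the entries that define all
the blocks. Finally, the Vandermonde systems cost
$O(s^2\sM(\ell))=O(s\sM(p))$. The total is $O(\alpha\sM(p)+s\alpha p)$.
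\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:fast}]
Apply Lemma~\ref{lemma:reduce}, and then Proposition~\ref{prop:tradeoff} with
\[
s=\min\Big(\alpha,\ \Big\lceil\frac{c_0\sM(p)}{\varepsilon p}\Big\rceil\Big).
\]
Since $sp=O(\sM(p))$, the construction in the proposition costs $O(\alpha\sM(p))$.
Moreover, $c_0\alpha\sM(p)/s\le\max(c_0\sM(p),\varepsilon\alpha p)$. Both bounds of
the theorem now follow from $\sM(p)\le\sC(\vP,\vQ)$.
\end{proof}

\end{document}
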